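\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{restated}{Theorem~\ref{thm:main}}

\renewcommand{\Pr}{\mathbb{P}}
\let\leq\leqslant
\let\geq\geqslant

\title{Distance reconstruction of sparse random graphs:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden graph on $n$ known vertices is to be recovered by asking for distances between pairs of vertices. Bastide proved that when the graph is drawn from $G(n,p)$ with $p\geq \frac{2000\log n}{n}$, an expected $O(\Delta^2 n\log n)$ queries suffice, where $\Delta=(n-1)p$.

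We give a short, self-contained proof of this theorem. The original argument follows, layer by layer, how the neighbourhoods of two vertices interfere with each other. We reveal the two neighbourhoods in an order that makes this unnecessary. All that is left to estimate is the size of a single ball, up to a factor of two.
\end{abstract}

\section{Introduction}

How many distances must one measure in order to learn a graph? The question comes from the mapping of communication networks \cite{BEE06} and from the inference of evolutionary trees \cite{Hei89}. In both cases distances can be observed while the links themselves cannot.

\paragraph{Distance reconstruction setup}
An algorithm knows the vertex set $V$ of an $n$-vertex graph $G=(V,E)$ and has to output $E$. A \emph{query} names two vertices and is answered by their distance in $G$. Asking about all $\binom n2$ pairs always works, and quadratically many queries are needed even for some trees \cite{RS07}. For connected graphs of bounded degree, Kannan, Mathieu and Zhou \cite{KMZ18} achieved $\tilde O(n^{3/2})$ queries in expectation, and Buraczewski and Gawrychowski \cite{BG26} recently lowered this to $n^{4/3+o(1)}$.

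\paragraph{Reconstruction of random graphs}
Much less is needed on average. Mathieu and Zhou \cite{MZ23} proposed to measure all distances from a small random set of vertices, and then to test only the pairs that could still be edges. They showed that this takes $O(n\log^2 n)$ queries on random regular graphs of constant degree. Krivelevich and Zhukovskii \cite{KZ25} determined the order of the query complexity of $G(n,p)$ when the diameter is bounded, outside the windows in which the diameter changes. Bastide \cite{Bas24} analysed the algorithm of Mathieu and Zhou down to a constant multiple of the connectivity threshold.

\paragraph{Our contribution}
We give a simpler proof of Bastide's theorem.

\begin{theorem}[Bastide \cite{Bas24}]\label{thm:main}
Let $n\geq2$, let $\frac{2000\log n}{n}\leq p\leq 1$ and put $\Delta=(n-1)p$. Some algorithm always outputs the edge set of $G\sim G(n,p)$ and makes $O(\Delta^2n\log n)$ queries in expectation.
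\end{theorem}

The statement in \cite{Bas24} also assumes $p\leq n^{-1/2-\varepsilon}$ for some $\varepsilon\geq 0$. We have no use for this assumption, although for $p>n^{-1/2}$ the bound is trivial. Substituting $\Delta\leq\log^2n$ recovers the near-linear bound of \cite{Bas24}.

\begin{corollary}
If $\frac{2000\log n}{n}\leq p\leq\frac{\log^2n}{n}$, then an expected $O(n\log^5n)$ queries suffice to reconstruct $G\sim G(n,p)$.
\end{corollary}

The difficulty in Theorem~\ref{thm:main} is to find, for a non-edge $uv$, many vertices that are within some distance $k$ of $u$ and at distance at least $k+2$ from $v$. The proofs in \cite{MZ23,Bas24} explore the graph from $u$ and $v$ simultaneously and keep track of the vertices spoiled by collisions. In \cite{Bas24} these vertices come in three kinds, each of which is bounded in two different regimes, and pairs at distance two are set aside.

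The argument closest to ours is that of Krivelevich and Zhukovskii \cite[Lemma~4.1]{KZ25}, written for constant $k$. From it we take the idea of revealing one ball, then a second ball in the remaining graph, and the decisive edges last. They start with the near vertex $u$. The second ball can then create shortcuts into the first, so a further concentration argument is needed to prune the first ball. Their estimates on the sizes of balls have relative error $o(1/\log n)$ and assume $p\gg\log^2n/n$.

We start instead with the far vertex $v$. We reveal its ball $B$ in $G-u$, and then the ball $A$ of the same radius around $u$ in $G-B$. Deleting $B$ can only lengthen distances from $u$, and these are the distances that we want to bound from above. As a result, \emph{every} vertex of $A$ with no neighbour in $B$ is of the required kind, and the edges that decide this are still unrevealed. There are no collisions to count and nothing to prune, and all non-edges are treated alike. What remains is the classical fact that a ball of radius $k$ has about $\Delta^k$ vertices, which we prove in the crude form that we need.

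\section{Preliminaries}

Logarithms are natural. Throughout, $n$, $p$ and $\Delta$ are as in Theorem~\ref{thm:main}, so that
\[
\Delta\geq 1000\log n .
\]
We write $d$ for the distance in $G$. Vertices in different components are at distance $\infty$, and we set $|\infty-\infty|=0$. For a vertex $w$ of a graph $H$, let $N^j_H(w)$ and $N^{\leq j}_H(w)$ be the sphere and the ball of radius $j$ around $w$, and let $H-X$ be the graph obtained by deleting the vertices of $X$.

To \emph{reveal} $N^{\leq k}_H(w)$ is to run a breadth-first search: for $j=1,\dots,k$, we inspect the pairs between $N^{j-1}_H(w)$ and the vertices not yet reached. In a binomial random graph, conditionally on the search so far, the uninspected pairs are still edges independently with probability $p$.

\subsection{The Algorithm}\label{sec:algo}

We use the algorithm of Mathieu and Zhou \cite{MZ23}, except that we sample the vertices independently instead of fixing their number. Put each vertex in a set $S$ with probability
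\[
q=\min\{1,\ 48\,p\Delta\log n\},
\]
independently of the other vertices and of $G$. Query all pairs with an end in $S$, and compute the set of \emph{pseudo-edges}
\[
\tilde E=\Big\{uv\in\tbinom V2 \ :\ |d(s,u)-d(s,v)|\leq1\text{ for all }s\in S\Big\}.
\]
Then query every pseudo-edge, and output those whose ends are at distance $1$. The triangle inequality gives $E\subseteq\tilde E$, so the output is always $E$. The algorithm makes at most $n|S|+|\tilde E|$ queries.

\subsection{Tools}

\begin{lemma}[Chernoff's bound, {\cite[Corollary~2.3]{JLR00}}]\label{lem:chernoff}
If $X$ is a binomial random variable with mean $\mu$ and $0<\delta<1$, then $\Pr(|X-\mu|\geq\delta\mu)\leq2e^{-\delta^2\mu/3}$.
\end{lemma}

Estimates like the next one, and their proof by induction on the radius, are standard in the study of the diameter of random graphs \cite{Bol81,CL01}.

\begin{lemma}\label{lem:ball}
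Let $k\geq0$ and $m\geq 1$ be integers with $p\Delta^k\leq\frac14$ and $n-\frac1p\leq m\leq n$. Let $w$ be a fixed vertex of $H\sim G(m,p)$. With probability at least $1-n^{-3}$,
\[
\tfrac12\Delta^k\leq|N_H^{\leq k}(w)|\leq2\Delta^k .
\]
\end{lemma}

\begin{proof}
Note that $k\leq\log n$, as $\Delta^k\leq 1/p\leq n$. Reveal the ball, let $\ell_j=|N^j_H(w)|$, and call step $j\in\{1,\dots,k\}$ \emph{good} if
\[
\big(1-4^{-j}-\tfrac3\Delta\big)\,\Delta\ell_{j-1}\leq\ell_j\leq\big(1+4^{-j}\big)\,\Delta\ell_{j-1}.
\]
If the first $j$ steps are good, multiplying these inequalities gives $1-\frac13-\frac{3k}\Delta\leq\ell_j/\Delta^j\leq e^{1/3}$. Hence
\begin{equation}\label{eq:growth}
\tfrac12\Delta^j\leq\ell_j\leq|N_H^{\leq j}(w)|\leq e^{1/3}(1+\Delta+\dots+\Delta^j)\leq2\Delta^j .
\end{equation}
So it is enough to show that all $k$ steps are good with probability at least $1-n^{-3}$.

Condition on the first $j-1$ steps and suppose that they are good. Let $\ell=\ell_{j-1}$ and let $r$ be the number of vertices not yet reached. Then $\ell_j$ is binomial with mean $\mu=r\big(1-(1-p)^\ell\big)$. By \eqref{eq:growth} for $j-1$, we have $n-\frac2p\leq r\leq n-1$ and $p\ell\leq\frac1\Delta$. Since $p\ell(1-p\ell)\leq1-(1-p)^\ell\leq p\ell$, it follows that
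\[
(\Delta-3)\ell\leq(\Delta-2)\big(1-\tfrac1\Delta\big)\ell\leq\mu\leq\Delta\ell .
\]
Thus step $j$ is good whenever $|\ell_j-\mu|<4^{-j}\mu$. Moreover $\mu\geq\Delta^j/3$, because $\ell\geq\Delta^{j-1}/2$. By Lemma~\ref{lem:chernoff}, step $j$ fails to be good with probability at most
\[
2e^{-(\Delta/16)^j/9}\leq2e^{-\Delta/144}\leq2n^{-6}.
\]
Summing over the at most $\log n$ choices for the first step that is not good proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $G\sim G(n,p)$, and let $S$ and $\tilde E$ be as in Section~\ref{sec:algo}. We follow the terminology of \cite{Bas24}.

\begin{definition}
A vertex $x$ is a \emph{witness} of the pair $uv$ if $|d(x,u)-d(x,v)|\geq2$.
\end{definition}

The pseudo-edges are exactly the pairs that have no witness in $S$. We show that a non-edge is very unlikely to be one of them.

\begin{lemma}[Main Lemma]\label{lem:main}
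For any two distinct vertices $u$ and $v$, we have $\Pr(uv\in\tilde E\setminus E)\leq3n^{-3}$.
\end{lemma}

\begin{proof}
If $q=1$, then $u\in S$, and $u$ is a witness of $uv$ unless $uv\in E$. So we may assume that $q=48p\Delta\log n<1$, and in particular that $p\leq\frac14$. Let $k\geq 0$ be the largest integer with $p\Delta^k\leq\frac14$. By maximality,
\begin{equation}\label{eq:k}
q\Delta^k=48\,p\Delta^{k+1}\log n\geq12\log n .
\end{equation}
Define
\[
B=N^{\leq k}_{G-u}(v)\qquad\text{and}\qquad A=N^{\leq k}_{G-B}(u).
\]

\begin{claim}\label{cl:witness}
If $uv\notin E$, then every $x\in A$ with no neighbour in $B$ is a witness of $uv$.
\end{claim}

\begin{proof}
We have $d(u,x)\leq k$ and $x\neq v$. Consider any path from $v$ to $x$. If it contains $u$, then its length is at least $2+d(u,x)$, because $uv\notin E$. If not, it is a path of $G-u$ whose penultimate vertex lies outside $B$, so its length is at least $k+2$. In both cases the length is at least $d(u,x)+2$.
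\end{proof}

It therefore suffices to show that, with probability at least $1-3n^{-3}$, some vertex of $A\cap S$ has no neighbour in $B$. We expose the randomness in three rounds, each conditionally on the previous ones.

\begin{enumerate}
\item \emph{Reveal $B$.} As $G-u\sim G(n-1,p)$, Lemma~\ref{lem:ball} gives $|B|\leq2\Delta^k\leq\frac1{2p}$, except with probability $n^{-3}$. Suppose that this bound holds. Every pair inspected so far has an end in $B$, and the inspected pairs with exactly one end in $B$ are non-edges.

\item \emph{Reveal $A$.} No pair inside $V\setminus B$ has been inspected, so $G-B\sim G(n-|B|,p)$. Lemma~\ref{lem:ball} gives $|A|\geq\frac12\Delta^k$, except with probability $n^{-3}$. Suppose that this bound holds too. This round inspects no pair with an end in $B$.

\item \emph{Reveal $S$ and the remaining pairs between $A$ and $B$.} So far no edge between $A$ and $B$ has been found. Hence each $x\in A$, independently of the others, lies in $S$ and has no neighbour in $B$ with probability at least
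\[
q(1-p)^{|B|}\geq q(1-p|B|)\geq q/2 .
\]
By \eqref{eq:k}, the probability that this happens for no $x\in A$ is at most
\[
(1-q/2)^{|A|}\leq e^{-q\Delta^k/4}\leq n^{-3}.
\]
\end{enumerate}
Adding the three failure probabilities proves the lemma.
\end{proof}

\begin{restated}
Let $n\geq2$, let $\frac{2000\log n}{n}\leq p\leq 1$ and put $\Delta=(n-1)p$. Some algorithm always outputs the edge set of $G\sim G(n,p)$ and makes $O(\Delta^2n\log n)$ queries in expectation.
\end{restated}

\begin{proof}
The algorithm of Section~\ref{sec:algo} always outputs $E$, and it makes at most $n|S|+|E|+|\tilde E\setminus E|$ queries. By Lemma~\ref{lem:main} and the inequality $np\leq2\Delta$, the expectation of this number is at most
\[
qn^2+\big(p+3n^{-3}\big)\binom n2\leq96\,\Delta^2n\log n+\frac{\Delta n}2+1\leq97\,\Delta^2n\log n. \qedhere
\]
\end{proof}

\begin{thebibliography}{BEE{$^+$}06}

\bibitem[Bas24]{Bas24}
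Paul Bastide.
\newblock Distance reconstruction of sparse random graphs.
\newblock arXiv:2407.17376, 2024.

\bibitem[BEE{$^+$}06]{BEE06}
Zuzana Beerliova, Felix Eberhard, Thomas Erlebach, Alexander Hall, Michael Hoffmann, Mat\'u\v{s} Mihal'\'ak, and L.~Shankar Ram.
\newblock Network discovery and verification.
\newblock {\em IEEE Journal on Selected Areas in Communications}, 24(12):2168--2181, 2006.

\bibitem[BG26]{BG26}
Antoni Buraczewski and Pawe{\l} Gawrychowski.
\newblock Better bounds for graph reconstruction.
\newblock arXiv:2611.12619, 2026.

\bibitem[Bol81]{Bol81}
B\'ela Bollob\'as.
\newblock The diameter of random graphs.
\newblock {\em Transactions of the American Mathematical Society}, 267:41--52, 1981.

\bibitem[CL01]{CL01}
Fan Chung and Linyuan Lu.
\newblock The diameter of sparse random graphs.
\newblock {\em Advances in Applied Mathematics}, 26(4):257--279, 2001.

\bibitem[Hei89]{Hei89}
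Jotun Hein.
\newblock An optimal algorithm to reconstruct trees from additive distance data.
\newblock {\em Bulletin of Mathematical Biology}, 51(5):597--603, 1989.

\bibitem[J{\L}R00]{JLR00}
Svante Janson, Tomasz {\L}uczak, and Andrzej Ruci\'nski.
\newblock {\em Random Graphs}.
\newblock Wiley, 2000.

\bibitem[KMZ18]{KMZ18}
Sampath Kannan, Claire Mathieu, and Hang Zhou.
\newblock Graph reconstruction and verification.
\newblock {\em ACM Transactions on Algorithms}, 14(4):1--30, 2018.

\bibitem[KZ25]{KZ25}
Michael Krivelevich and Maksim Zhukovskii.
\newblock Reconstructing random graphs from distance queries.
\newblock In {\em 33rd Annual European Symposium on Algorithms (ESA 2025)}, LIPIcs 351, pages 30:1--30:17, 2025.
\newblock Statement numbers refer to arXiv:2404.18318.

\bibitem[MZ23]{MZ23}
Claire Mathieu and Hang Zhou.
\newblock A simple algorithm for graph reconstruction.
\newblock {\em Random Structures \& Algorithms}, 2023. arXiv:2112.04549.

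\bibitem[RS07]{RS07}
Lev Reyzin and Nikhil Srivastava.
\newblock Learning and verifying graphs using queries with a focus on edge counting.
\newblock In {\em Algorithmic Learning Theory (ALT 2007)}, pages 285--297. Springer, 2007.

\end{thebibliography}

\end{document}
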